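# Scalarization Results for Systems of Affine Vector Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a finite system of affine vector variational inequalities in infinite-dimensional Hilbert spaces is solvable for all bounded closed convex constraint sets and all right-hand sides. We ask whether one fixed scalarization must have the same property. For finitely many criteria, the answer is yes for one or two inequalities, where we describe all such systems, and no for three or more. For infinitely many criteria, it is no already for one inequality. For finitely many criteria and any finite number of inequalities, the property survives all small linear perturbations exactly when some scalarization satisfies the $(S)_+$-condition of Fang, Huang and Kim.

**Mathematics Subject Classification.** 49J40, 47H05, 90C29.

**Key words:** $(S)_+$-conditions, Scalarization, Systems of vector variational inequalities, $P_0$-matrices

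## 1. Introduction

Systems of variational inequalities on product sets describe equilibria of several agents, and their vector versions allow each agent several criteria. Ansari and Yao [1] and Ansari et al. [2] proved existence theorems for such systems. Building on Browder [4] and on Chiang and Yao [5], Fang, Huang and Kim [3] introduced an $(S)_+$-condition for a family of mappings. They obtained from it parallel existence results for vector systems and scalar systems [3, Corollaries 4.2 and 4.3]. Another approach, going back to Rosen [6], adds the inequalities with positive weights; see Konnov [7] and Ansari and Khan [8].

All these conditions are sufficient ones. The closest necessary condition that we know is due to Ernst and Théra [10]. They showed that a single scalar affine variational inequality in a Hilbert space is solvable on all bounded closed convex sets, for all right-hand sides, exactly when its operator is pseudomonotone in the sense of Brezis [9].

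The two corollaries in [3] suggest a question. Every solution of a vector system solves a scalarized system, with weights that depend on the solution. Can a vector system be solvable for all data although no choice of weights, fixed in advance, gives a scalar system that is solvable for all data? We have not found this question in the literature. We answer it for affine systems of $m$ inequalities in infinite-dimensional Hilbert spaces.

1. With finitely many criteria and $m\leqslant 2$, this cannot happen, and solvability for all data has an explicit characterization (Theorems 5.1 and 5.2). The case of one inequality and one criterion is the theorem of [10].
2. It happens for every $m\geqslant3$, with three criteria in one inequality and one criterion in each of the others (Theorem 6.1).
3. With infinitely many criteria, it happens for $m=1$ (Theorem 6.2).
4. With finitely many criteria and any $m$, it cannot happen stably: solvability of all nearby linear systems is equivalent to the $(S)_+$-condition of [3] for some scalarization (Theorem 5.3).

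The main difficulty in the necessity proofs is to find one set of data that defeats all weights at once.

Section 2 formulates the problems. Section 3 relates $(S)_+$-conditions to weights, and Section 4 constructs the constraint sets that we need. Section 5 contains the characterizations and Section 6 the counterexamples.

## 2. Preliminaries and Formulations

Let $I=\{1,\dots,m\}$. For $i\in I$, let $X_i$ be an infinite-dimensional real Hilbert space, regarded as a subspace of $X=\bigoplus_iX_i$. Inner products are written $(\cdot,\cdot)$. Let $C_i$ be a pointed, closed and convex cone in a real Banach space $Y_i$, and fix $e_i\in\operatorname{int}C_i$. *Finitely many criteria* means that every $Y_i$ is finite-dimensional.

Let $A=(A_i)_{i\in I}$, where $A_i:X\to L(X_i,Y_i)$ is bounded and linear. Given $K_i\subset X_i$ and $f_i\in L(X_i,Y_i)$, we seek $x\in K=\prod_iK_i$ such that for all $i\in I$,

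$$\text{(SVVIP)}\qquad \langle A_ix-f_i,y_i-x_i\rangle\notin-\operatorname{int}C_i,\quad\forall y_i\in K_i.$$

If $Y_i=\mathbb R$ and $C_i=\mathbb R_+$ for all $i$, then $A$ is an operator $T=(T_{ij})$ on $X$ with blocks $T_{ij}:X_j\to X_i$, and the problem reads

$$\text{(SVIP)}\qquad ((Tx)_i-f_i,y_i-x_i)\geqslant0,\quad\forall y_i\in K_i.$$

**DEFINITION 2.1.** The family $A$, or the operator $T$, is *always solvable* if its problem has a solution for all nonempty, bounded, closed and convex sets $K_i$ and all $f_i$.

Put
$$B_i=\{\xi_i\in Y_i^*:\xi_i\geqslant0\text{ on }C_i,\ \xi_i(e_i)=1\},\qquad B=\prod_iB_i.$$
For $\xi\in B$, define the *scalarization* $A^\xi:X\to X$ and the vectors $f_i^\xi\in X_i$ by
$$((A^\xi x)_i,y_i)=\xi_i\langle A_ix,y_i\rangle,\qquad (f_i^\xi,y_i)=\xi_i\langle f_i,y_i\rangle.$$
The block $A^\xi_{ij}$ depends only on $\xi_i$, and we also write it as $A^{\xi_i}_{ij}$. Since $B$ is bounded, we can fix $R\geqslant1$ with $\|A^\xi\|\leqslant R$ for all $\xi\in B$. The next lemma is standard (cf. [11]).

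**LEMMA 2.1.** *Let the $K_i$ be convex. A point $x\in K$ solves (SVVIP) if and only if there is $\xi\in B$, called a multiplier, such that each $x_i$ minimizes $((A^\xi x)_i-f_i^\xi,\cdot)$ on $K_i$.*

*Proof.* For necessity, separate the convex set $\langle A_ix-f_i,K_i-x_i\rangle$ from $-\operatorname{int}C_i$. For sufficiency, note that $\xi_i<0$ on $-\operatorname{int}C_i$. □

Thus $A$ is always solvable whenever some $A^\xi$ is. Our question concerns the converse.

**DEFINITION 2.2.** A bounded linear operator $T$ on a Hilbert space is *essentially monotone* if $\liminf_k(Tx^k,x^k)\geqslant0$ for every weakly null sequence $\{x^k\}$.

For linear operators this is pseudomonotonicity in the sense of Brezis. Hence the variational inequality for $T$ has a solution on every nonempty, bounded, closed and convex set, for every right-hand side [9, 10].

**LEMMA 2.2.** *Let $J_1,\dots,J_r$ be a partition of $I$ and let $\lambda_i>0$. Suppose that each operator $(\lambda_iT_{ij})_{i,j\in J_a}$ is essentially monotone, and that $T_{ij}=0$ whenever $i\in J_a$, $j\in J_b$ and $a<b$. Then $T$ is always solvable.*

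*Proof.* If $r=1$, (SVIP) is equivalent to the weighted sum of its inequalities, which has a solution. In general, solve for the variables in $J_1,\dots,J_r$ in turn, moving those already found into the right-hand side. □

This successive solution is a familiar device; see [12] for a recent use.

A real square matrix $N$ is a *$P_0$-matrix* if for every $y\neq0$ there is $i$ with $y_i\neq0$ and $y_i(Ny)_i\geqslant0$. Equivalently, all principal minors of $N$ are nonnegative [13]. In particular, the class is closed under transposition and under taking principal submatrices.

## 3. $(S)_+$-Conditions and Weights

*In Sections 3–5 we assume finitely many criteria.* Then $B$ is compact.

**DEFINITION 3.1.** An operator $T$ on $X$ is of *class $(S)_+$ as a family* if
$$x^k\to x\text{ weakly and }\limsup_k((Tx^k)_i,x_i^k-x_i)\leqslant0\ \ \forall i\in I\quad\Longrightarrow\quad x^k\to x\text{ strongly.}$$

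This is the sequential form of the scalar condition in [3, Remark 3.1]. For linear $T$ it suffices to take $x=0$. Browder's class $(S)_+$ is the case of a single block.

**LEMMA 3.1.** *A bounded linear operator $T$ is of class $(S)_+$ as a family if and only if there are $c>0$ and $\Lambda=\operatorname{diag}(\lambda_i)$, with all $\lambda_i>0$, such that*
$$\liminf_k(\Lambda Tx^k,x^k)\geqslant c\quad\text{for every weakly null sequence of unit vectors.}\tag{3.1}$$

*Proof.* Let $q(x)=\big(((Tx)_i,x_i)\big)_{i\in I}$, and let $D\subset\mathbb R^m$ be the set of limits of $q$ along weakly null sequences of unit vectors. The family condition says that $D\cap(-\mathbb R^m_+)=\emptyset$, and this follows from (3.1).

The set $D$ is bounded. It is closed by a diagonal argument, since countably many sequences lie in a separable subspace. To see that it is convex, take two sequences $x^k,\hat x^k$ giving points of $D$. Replace the second by a subsequence along which all mixed terms in $q$ and in the inner product tend to zero. For $s\in[0,1]$, the normalized vectors $\sqrt s\,x^k+\sqrt{1-s}\,\hat x^k$ then give the corresponding convex combination.

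If $D$ misses $-\mathbb R^m_+$, strict separation yields $\lambda\in\mathbb R^m_+$ with $\min_{d\in D}\lambda\cdot d>0$. A small perturbation makes every $\lambda_i$ positive. □

The convexity of $D$ is the real version of the convexity of the joint essential numerical range [14]. A similar separation argument is classical for diagonal stability of matrices [15].

**DEFINITION 3.2.** Let $\mathcal M$ be the set of arrays $M=(M_{ij})$, $M_{ij}\in Y_i$, such that
$$M_{ij}=\lim_k\langle A_ix_j^k,x_i^k\rangle,\quad i,j\in I,$$
for some weakly null sequences of unit vectors $\{x_i^k\}_k\subset X_i$. We call $\xi\in B$ *admissible* if $M^\xi=(\xi_i(M_{ij}))$ is a $P_0$-matrix for every $M\in\mathcal M$.

The set $\mathcal M$ is a nonempty bounded subset of a finite-dimensional space.

**LEMMA 3.2.** *Let $\xi$ be admissible and $T=A^\xi$.*

(i) *For every $\varepsilon>0$, $T+\varepsilon\,\mathrm{Id}$ is of class $(S)_+$ as a family.*

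(ii) *There are a partition $J_1,\dots,J_r$ of $I$ and $\lambda_i>0$ such that each $(\lambda_iT_{ij})_{i,j\in J_a}$ is essentially monotone, and $T_{ij}$ is compact whenever $i\in J_a$, $j\in J_b$ and $a<b$.*

*Proof.* (i) Let $x^k$ tend to zero weakly but not strongly. Along a subsequence, $\|x_i^k\|\to s_i$ with $s\neq0$. Normalize the components with $s_i>0$ and replace the others by orthonormal sequences. A further subsequence defines some $M\in\mathcal M$, and
$$((Tx^k)_i+\varepsilon x_i^k,x_i^k)\to s_i(M^\xi s)_i+\varepsilon s_i^2.$$
This limit is positive for some $i$.

(ii) By (i) and Lemma 3.1, for each $p\in\mathbb N$ there are positive weights $\lambda_i^p$ making $\Lambda^p(T+p^{-1}\mathrm{Id})$ essentially monotone. Along a subsequence, all ratios $\lambda_i^p/\lambda_j^p$ converge in $[0,\infty]$. Put $i$ and $j$ in the same class when the limit is finite and positive. Order the classes so that $\lambda_j^p/\lambda_i^p\to0$ when the class of $i$ precedes that of $j$. The limiting ratios within each class give the required weights.

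Suppose that the class of $i$ precedes that of $j$ and that $T_{ij}$ is not compact. Choose weakly null unit vectors $z^k\in X_j$ with $\|T_{ij}z^k\|\to c>0$. Testing with $z^k-sT_{ij}z^k/\|T_{ij}z^k\|$, where $s>0$, gives
$$0\leqslant\lambda_i^p\big(s^2(R+1)-sc\big)+\lambda_j^p(sR+R+1).$$
Dividing by $\lambda_i^p$ and letting $p\to\infty$, we get $c\leqslant s(R+1)$, which is false for small $s$. □

## 4. Construction of Constraint Sets

We first select subspaces that do not interact with one another.

**LEMMA 4.1.** *Let $F_i\subset X_i$ be finite-dimensional subspaces, $\Gamma$ a countable set, and $M^\gamma\in\mathcal M$, $\varepsilon_\gamma>0$ for $\gamma\in\Gamma$. There are unit vectors $u_i^\gamma\in X_i$ with the following properties.*

(i) *If $x$ and $y$ lie in two different members of the list $F=\bigoplus_iF_i$, $U^\gamma=\operatorname{span}\{u_i^\gamma:i\in I\}$ $(\gamma\in\Gamma)$, then $(x,y)=0$ and $\langle A_ix,y_i\rangle=0$ for all $i$.*

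(ii) *For all $\gamma\in\Gamma$, $i\in I$ and $\xi\in B$,*
$$\sum_j\big|\xi_i\big(\langle A_iu_j^\gamma,u_i^\gamma\rangle-M_{ij}^\gamma\big)\big|\leqslant\varepsilon_\gamma.$$

*Proof.* Enumerate $\Gamma$ and proceed by induction. Since the $Y_i$ are finite-dimensional, at each step (i) only requires $u_i^\gamma$ to lie in a closed subspace of finite codimension in $X_i$. Project the sequences defining $M^\gamma$ onto these subspaces and normalize. The sequences are weakly null, so this changes them by terms tending to zero in norm. Sufficiently late terms satisfy (ii). □

**LEMMA 4.2.** *Let $N$ be an $m\times m$ $P_0$-matrix whose off-diagonal entries have modulus at most $R$, and let $\omega,\phi>0$. If $t_i((Nt)_i+\omega t_i)\leqslant\phi|t_i|$ for all $i$, then*
$$\max_i|t_i|\leqslant\frac\phi\omega\Big(1+\frac R\omega\Big)^{m-1}.$$

*Proof.* If $t\neq0$, choose $i$ with $t_i\neq0$ and $t_i(Nt)_i\geqslant0$. Then $|t_i|\leqslant\phi/\omega$. After deleting the index $i$, the hypothesis holds with $\phi(1+R/\omega)$ in place of $\phi$. Use induction on $m$. □

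The next lemma excludes all inadmissible multipliers simultaneously.

**LEMMA 4.3.** *Suppose that $A$ is always solvable. Then the vectors in Lemma 4.1 can be chosen so that the following holds. Let $Z_i$ be the closed span of $F_i$ and the $u_i^\gamma$, $\gamma\in\Gamma$. For all nonempty, bounded, closed and convex $K_i\subset Z_i$ and all $f_i$, (SVVIP) has a solution with an admissible multiplier.*

*In particular, taking $F=\{0\}$ and $\Gamma=\emptyset$, an admissible $\xi$ exists.*

*Proof.* Choose a sequence $(M^n,\sigma^n)_{n\geqslant0}$ in $\mathcal M\times\{-1,0,1\}^m$ having every element of this set as a subsequential limit. Put $\varepsilon_0=1$ and
$$\varepsilon_n=2^{-n-1}n^{-1}(1+nR)^{1-m},\quad n\geqslant1.$$
Apply Lemma 4.1 to the disjoint union of $\Gamma$ and $\{0,1,2,\dots\}$. Define
$$K_i'=\Big\{su_i^0+\sum_{n\geqslant1}t_nu_i^n:\ t_n\in\sigma_i^n\mathbb R_+,\ \ \sum_nt_n^2\leqslant1,\ \ \sum_n\frac{t_n^2}{2n}\leqslant s\leqslant1\Big\}.$$
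This set is bounded, closed and convex. Given $K_i\subset Z_i$ and $f_i$, keep $f_i$ on $Z_i$ and redefine it on $Z_i^\perp$ by
$$\langle f_i,u_i^0\rangle=-(mR+1)e_i,\qquad\langle f_i,u_i^n\rangle=\varepsilon_n\sigma_i^ne_i\quad(n\geqslant1),$$
and by zero on the orthogonal complement of these vectors in $Z_i^\perp$.

The problem on $\prod_i(K_i+K_i')$ has a solution $x+x'$, with a multiplier $\xi$. By Lemma 4.1(i), $x$ solves the problem on $K$ and $x'$ solves the problem on $K'=\prod_iK_i'$, both with multiplier $\xi$. We show that $\xi$ is admissible.

Let $s^i,t^i_n$ be the coordinates of $x_i'$, and write $t_n=(t_n^i)_{i\in I}$. In the linear functional minimized by $x_i'$, the coefficient $\kappa_i$ of $s$ is at least $1$. Hence $s^i=\sum_n(t_n^i)^2/(2n)$. Eliminate $s$, and apply the Lagrange multiplier rule to the constraint $\sum_nt_n^2\leqslant1$, for which $t=0$ is a Slater point. We obtain $\nu_i\geqslant0$, equal to zero if $\sum_n(t_n^i)^2<1$, such that for every $n\geqslant 1$ the vector
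$$w_n=N_nt_n-\varepsilon_n\sigma^n,\qquad N_n=\big(\xi_i\langle A_iu_j^n,u_i^n\rangle\big)_{i,j}+\operatorname{diag}\Big(\nu_i+\frac{\kappa_i}n\Big),$$
satisfies
$$\sigma_i^nw_n^i\geqslant0,\qquad t_n^iw_n^i=0,\qquad i\in I.\tag{4.1}$$

We claim that $N=M^\xi+\operatorname{diag}(\nu_i)$ is a $P_0$-matrix for every $M\in\mathcal M$. Otherwise there is $y\neq0$ with $y_i(N^{\mathsf T}y)_i<0$ whenever $y_i\neq0$. Take a subsequence along which $\sigma^n=\operatorname{sign}y$ and $M^n\to M$. Along it, $N_n\to N$, so for large $n$ we have $(N_n^{\mathsf T}y)_it_n^i\leqslant0$ for all $i$. By (4.1),
$$0\leqslant y\cdot w_n=(N_n^{\mathsf T}y)\cdot t_n-\varepsilon_n\sum_i|y_i|<0,$$
a contradiction.

In particular, $N_n'=(M^n)^\xi+\operatorname{diag}(\nu_i)$ is a $P_0$-matrix. Since $\kappa_i\geqslant1$ and $|t_n^j|\leqslant1$, (4.1) and Lemma 4.1(ii) give
$$t_n^i\big((N_n't_n)_i+n^{-1}t_n^i\big)\leqslant2\varepsilon_n|t_n^i|.$$
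Lemma 4.2 yields $|t_n^i|\leqslant2^{-n}$. Thus $\sum_n(t_n^i)^2\leqslant1/3$, and every $\nu_i$ vanishes. The claim now says that $\xi$ is admissible. □

The last lemma provides a minimizer whose norm jumps when a parameter changes sign. Put
$$\Delta=\Big\{t\in\ell_2:t_n\geqslant0,\ \sum_nt_n\leqslant1\Big\},$$
a weakly compact convex set.

**LEMMA 4.4.** *Let $\alpha_n=8^{-n}\alpha$ with $\alpha>0$, let $\frac12\alpha_n^2\leqslant\eta_n\leqslant\frac32\alpha_n^2$, and let $\theta\in\mathbb R$. If $t$ minimizes $\sum_nt_n(\theta\alpha_n+\eta_n)$ on $\Delta$, then $t=0$ when $\theta\geqslant0$, and $\|t\|\geqslant1/\sqrt2$ when $\theta<0$.*

*Proof.* Put $c_n=\theta\alpha_n+\eta_n$. If $\theta\geqslant0$, all $c_n$ are positive. If $\theta<0$, then $c_n\to0$ and $c_n<0$ for large $n$. Hence $\sum_nt_n=1$, and $t$ is supported on the indices that minimize $c_n$. Let $n$ be the first of them. From $c_n<0$ we get $|\theta|>\alpha_n/2=4\alpha_{n+1}$. Therefore, for $k\geqslant n+2$,
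$$c_{n+1}<-\tfrac58|\theta|\alpha_{n+1}<-|\theta|\alpha_k<c_k.$$
So $t$ is supported on $\{n,n+1\}$, and $\|t\|\geqslant1/\sqrt2$. □

## 5. Existence Results

**THEOREM 5.1.** *Let $m=1$ and $\dim Y_1<\infty$. Then $A$ is always solvable if and only if some $A^\xi$ is always solvable, and this holds if and only if some $A^\xi$ is essentially monotone.*

*Proof.* For $m=1$, $\xi$ is admissible exactly when $A^\xi$ is essentially monotone. Apply Lemmas 4.3, 2.2 and 2.1. □

**THEOREM 5.2.** *Let $m=2$ and let $Y_1,Y_2$ be finite-dimensional. The following are equivalent.*

(1) *$A$ is always solvable.*

(2) *Some $A^\xi$ is always solvable.*

(3) *For some $\xi\in B$, after interchanging the two indices if necessary, $T=A^\xi$ satisfies one of the following conditions:*

- (a) *$\operatorname{diag}(\lambda_1,\lambda_2)T$ is essentially monotone for some $\lambda_1,\lambda_2>0$;*
- (b) *$T_{11}$ and $T_{22}$ are essentially monotone, and $T_{12}=0$;*
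- (c) *$T_{11}$ and $T_{22}$ are essentially monotone, $T_{12}$ is compact, and $T_{21}x^k\to0$ strongly for every weakly null $\{x^k\}\subset X_1$ with $(T_{11}x^k,x^k)\to0$.*

*Proof.* The implication (2)⇒(1) follows from Lemma 2.1.

(3)⇒(2). Cases (a) and (b) are covered by Lemma 2.2. In case (c), $T+k^{-1}\mathrm{Id}$ satisfies (a) with $\lambda_2=1$ and $\lambda_1=k^2R^2$. Given $K$ and $f$, let $x^k$ solve the problem for this operator. Along a subsequence, $x^k=x+w^k$ with $x\in K$ and $w^k$ weakly null. Taking $y_i=x_i$ gives
$$\limsup_k((Tw^k)_i,w_i^k)\leqslant0,\quad i=1,2.$$
For $i=1$ this forces $(T_{11}w_1^k,w_1^k)\to0$, so $T_{21}w_1^k\to0$. For $i=2$ it then forces $(T_{22}w_2^k,w_2^k)\to0$. Thus $((Tw^k)_i,w_i^k)\to0$ for both $i$, and
$$((Tx^k)_i+k^{-1}x_i^k-f_i,y_i-x_i^k)\to((Tx)_i-f_i,y_i-x_i).$$
Hence $x$ is a solution.

(1)⇒(3). Suppose that (1) holds and (3) fails. Let $\Xi_i$ be the set of $\xi_i\in B_i$ for which $A_{ii}^{\xi_i}$ is essentially monotone. Let $\Sigma_i\subset\Xi_i$ consist of those $\xi_i$ for which, in addition, $A_{ij}^{\xi_i}$ is compact, where $j\neq i$. These sets are compact and convex.

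Every $\xi\in\Sigma_1\times\Sigma_2$ satisfies (a), so we may assume that $\Sigma_2=\emptyset$. Since (a) always fails, Lemma 3.2(ii) shows that every admissible $\xi$ belongs to $\Sigma_1\times\Xi_2$. This set is nonempty by Lemma 4.3. We shall construct data for which no solution has a multiplier in it.

*Step 1. There are $M\in\mathcal M$ and $\mu>0$ such that*
$$\xi_1(M_{11})=\xi_1(M_{12})=0,\qquad\xi_2(M_{21})\geqslant\mu,\qquad\forall\xi\in\Sigma_1\times\Xi_2.\tag{5.1}$$

Fix $\bar\xi_1$ in the relative interior of $\Sigma_1$. Call a weakly null sequence $\{x^k\}\subset X_1$ *neutral* if $(A_{11}^{\bar\xi_1}x^k,x^k)\to0$. For each $\xi_1\in\Sigma_1$, the point $\bar\xi_1$ is a proper convex combination of $\xi_1$ and a point of $\Sigma_1$. By essential monotonicity, a neutral sequence therefore satisfies $(A_{11}^{\xi_1}x^k,x^k)\to0$ for every $\xi_1\in\Sigma_1$.

Let $W\subset Y_2$ be the set of limits of $\langle A_2x^k,z^k\rangle$, where $\{x^k\}$ is neutral and $\{z^k\}\subset X_2$ is weakly null. This is a linear subspace. Indeed, $z^k$ can be multiplied by any scalar, and two pairs of sequences can be added after replacing the second pair by a subsequence along which the mixed terms tend to zero.

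Let $\xi_2\in\Xi_2$. Since (c) fails for $(\bar\xi_1,\xi_2)$, there is a neutral sequence with $A_{21}^{\xi_2}x^k\not\to0$. Taking $z^k=A_{21}^{\xi_2}x^k$ and a subsequence shows that $\xi_2$ does not vanish on $W$. Thus the compact convex set $\{\xi_2|_W:\xi_2\in\Xi_2\}$ omits zero, and some $w\in W$ satisfies $\min_{\Xi_2}\xi_2(w)>0$.

The two sequences defining $w$ are eventually bounded away from zero. Normalize them and pass to a subsequence to obtain $M\in\mathcal M$. The equality $\xi_1(M_{12})=0$ follows from the compactness of $A_{12}^{\xi_1}$. This proves (5.1).

*Step 2. Choice of the data.* Since (b) fails, the compact convex set $\{A_{12}^{\xi_1}:\xi_1\in\Sigma_1\}$ omits zero. Separating it from zero in the weak operator topology, we find $p_1,\dots,p_d\in X_2$ and $v_1,\dots,v_d\in X_1$ with
$$\sum_{l=1}^d(A_{12}^{\xi_1}p_l,v_l)\geqslant1,\qquad\forall\xi_1\in\Sigma_1.\tag{5.2}$$
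By expanding in an orthonormal basis of their span, we may take the $v_l$ orthonormal. Put $p_0=0$ and $v_0=-\sum_{l=1}^dv_l$. Let $L\geqslant1$ bound all $\|p_l\|$ and $\|v_l\|$. Noting that $\mu\leqslant R$, set
$$\rho=\frac\mu{8R},\quad\delta=\rho^{d+1},\quad\delta_l=\delta\rho^l,\quad\beta=\frac{\rho\delta_d}{2L},\quad\tau=\frac\beta{2(d+1)},\quad\alpha_n=\frac{8^{-n}\tau}{(d+1)RL^2}.$$

Apply Lemma 4.3 with $F_1=\operatorname{span}\{v_l\}$, $F_2=\operatorname{span}\{p_l\}$, $\Gamma=\{0,\dots,d\}\times\mathbb N$, $M^{l,n}=M$ and $\varepsilon_{l,n}=\alpha_n^2/2$. Let $D_l$ be the closed unit ball of the closed span of $\{u_2^{l,n}\}_n$. Define the weakly compact convex sets
$$K_1=\Big\{\sum_{l=0}^d\sum_nt_n^l\big(\alpha_nv_l+u_1^{l,n}\big):t^0,\dots,t^d\in\Delta\Big\},\qquad K_2=\operatorname{co}\bigcup_{l=0}^d(\beta p_l+\delta_lD_l).$$
Let $f_2=0$. Define $f_1$ by
$$\langle f_1,v_l\rangle=\beta\langle A_1p_l,v_l\rangle-2\tau e_1\quad(1\leqslant l\leqslant d),\qquad\langle f_1,u_1^{l,n}\rangle=(\tau\alpha_n-\alpha_n^2)e_1,$$
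and by zero on the orthogonal complement of these vectors.

By Lemma 4.3, there is a solution $x$ with a multiplier $\xi\in\Sigma_1\times\Xi_2$. Let $t^l$ be the parameters of $x_1$, and let $x^F$ be the orthogonal projection of $x$ onto $F$. Then
$$\|x_1^F\|\leqslant\frac\tau{RL},\qquad\|x^F\|\leqslant1.\tag{5.3}$$

*Step 3. The first inequality.* Put $\theta_l=((A^\xi x)_1-f_1^\xi,v_l)$. By (5.1) and Lemma 4.1, the functional minimized by $x_1$ takes at $\alpha_nv_l+u_1^{l,n}$ the value
$$(\theta_l-\tau)\alpha_n+\eta_n^l,\qquad\text{where }|\eta_n^l-\alpha_n^2|\leqslant\alpha_n^2/2.$$
Lemma 4.4 gives $t^l=0$ if $\theta_l\geqslant\tau$, and $\|t^l\|\geqslant1/\sqrt2$ if $\theta_l<\tau$. Since $\sum_{l=0}^d\theta_l=0$, there is a least index $h$ with $\theta_h<\tau$.

*Step 4. The second inequality.* Put $g_n^l=((A^\xi x)_2,u_2^{l,n})$. The coordinates of $x_2$ along $\{u_2^{l,n}\}_n$ have $\ell_2$-norm at most $\delta$, and so does the sequence $\{\alpha_n^2/2\}$. By Lemma 4.1,
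$$\|g^l-\xi_2(M_{21})t^l\|\leqslant2R\delta\leqslant\mu/32.$$
Consequently $\|g^h\|\geqslant\mu/2$, $\|g^l\|\leqslant2R\delta$ for $l<h$, and $\|g^l\|\leqslant2R$ for $l>h$. By the choice of $\rho$ and $\delta$,
$$\delta_h\|g^h\|\geqslant\mu\delta_h/2,\qquad\delta_l\|g^l\|\leqslant\mu\delta_h/4\quad(l\neq h).$$
The minimum of $((A^\xi x)_2,\cdot)$ on $\beta p_l+\delta_lD_l$ equals
$$\beta((A^\xi x^F)_2,p_l)-\delta_l\|g^l\|.$$
By (5.3), its first term has modulus at most $\beta RL=\mu\delta_d/16$. Hence this minimum is strictly smaller for $l=h$ than for every other $l$. It follows that $x_2\in\beta p_h+\delta_hD_h$, so $x_2^F=\beta p_h$.

*Step 5. The contradiction.* We now have
$$\theta_h=(A_{11}^\xi x_1^F,v_h)+(\beta A_{12}^\xi p_h-f_1^\xi,v_h).$$
The first term is at least $-\tau$, by (5.3). If $h\geqslant1$, the second term equals $2\tau$. If $h=0$, it is at least $\beta-2d\tau=2\tau$, by (5.2). In both cases $\theta_h\geqslant\tau$, contrary to the choice of $h$. □

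When the diagonal blocks vanish, the solutions of (SVVIP) are the weak Pareto equilibria of a bilinear two-person game with vector payoffs.

**COROLLARY 5.1.** *In the setting of Theorem 5.2, suppose that $A_i$ vanishes on $X_i$ for $i=1,2$. Then $A$ is always solvable if and only if, for some $\xi\in B$, one of $A_{12}^\xi,A_{21}^\xi$ is zero or $\lambda A_{12}^\xi+(A_{21}^\xi)^*$ is compact for some $\lambda>0$.*

*Proof.* Condition (a) says that $\lambda_1T_{12}+\lambda_2T_{21}^*$ is compact. Condition (c) says that both blocks are compact, which implies (a). □

For arbitrary $m$, scalarization remains necessary in two weaker senses.

**THEOREM 5.3.** *Let $m\geqslant1$ and let all $Y_i$ be finite-dimensional.*

(i) *If $A$ is always solvable, then $A^\xi+G$ is always solvable for some $\xi\in B$ and some compact linear operator $G$ on $X$.*

(ii) *Every bounded linear family sufficiently close to $A$ in norm is always solvable if and only if some $A^\xi$ is of class $(S)_+$ as a family.*

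*Proof.* (i) Take an admissible $\xi$ from Lemma 4.3. Let $G$ cancel the compact blocks $T_{ij}$, with $i\in J_a$, $j\in J_b$, $a<b$, of Lemma 3.2(ii). Then apply Lemma 2.2.

(ii) If $A^\xi$ is of class $(S)_+$ as a family, it satisfies (3.1). For $A'$ close to $A$, the operator $\Lambda(A')^\xi$ is then essentially monotone, so $A'$ is always solvable.

Conversely, for small $\varepsilon>0$ the family given by
$$\langle A_i'x,y_i\rangle=\langle A_ix,y_i\rangle-\varepsilon(x_i,y_i)e_i$$
is always solvable. By Lemma 4.3, some $\xi$ is admissible for $A'$. By Lemma 3.2(i), $A^\xi=(A')^\xi+\varepsilon\,\mathrm{Id}$ is of class $(S)_+$ as a family. □

## 6. Systems without a Solvable Scalarization

We now show that the restrictions in Theorems 5.1 and 5.2 cannot be removed.

**THEOREM 6.1.** *Let $m\geqslant3$, $X_i=\ell_2$ for all $i$, $(Y_3,C_3)=(\mathbb R^3,\mathbb R^3_+)$, and $(Y_i,C_i)=(\mathbb R,\mathbb R_+)$ for $i\neq3$. There is an always solvable family $A$ such that no $A^\xi$ is always solvable.*

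*Proof.* It suffices to treat $m=3$, since further inequalities can be added with zero operators. Take $e_1=e_2=1$ and $e_3=(1,1,1)$, so that $B_3$ is the standard simplex. Let $\{b_n\}$ be the standard basis of $\ell_2$ and $E=\operatorname{span}\{b_1,b_2\}$. Let $Q_1,Q_2,Q_3$ vanish on $E^\perp$ and act on $E$ by the matrices
$$\begin{pmatrix}1+a&c\\c&1-a\end{pmatrix},\qquad(a,c)=(-1,-1),\ (3,-1),\ (-1,3).$$
For $\xi\in B_3$, put $Q^\xi=\sum_l\xi_lQ_l$. Each $Q^\xi$ has trace $2$, so it is nonzero. The triangle with the three given vertices contains the unit circle, and the points of this circle give twice the orthogonal projections onto the lines in $E$. Hence
$$\text{for every }u\in\ell_2\text{ there is }\xi\in B_3\text{ with }Q^\xi u=0.\tag{6.1}$$
Define
$$\langle A_1x,y_1\rangle=(x_3,b_1)(b_3,y_1),\qquad\langle A_2x,y_2\rangle=(x_1,y_2),\qquad\langle A_3x,y_3\rangle=\big((Q_lx_2,y_3)\big)_{l=1}^3.$$

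*The family $A$ is always solvable.* Fix $K$ and $f$. For $u\in\ell_2$ and $\xi\in B_3$, let $H(u,\xi)$ be the set of numbers $(x_3,b_1)$, where $x_3$ minimizes $(Q^\xi u-f_3^\xi,\cdot)$ on $K_3$. This is a nonempty compact interval. By weak compactness of $K_3$, the map $\xi\mapsto H(u,\xi)$ is bounded and has a closed graph. Since $B_3$ is compact and connected,
$$H(u)=\bigcup_{\xi\in B_3}H(u,\xi)$$
is a compact interval.

Given $u$ and $u'$, (6.1) provides $\xi$ with $Q^\xi u=Q^\xi u'$, and then $H(u,\xi)=H(u',\xi)$. So the intervals $H(u)$ meet pairwise. By Helly's theorem on the line, they have a common point $\theta$.

Choose $x_1$ minimizing $(\theta b_3-f_1,\cdot)$ on $K_1$, and then $x_2$ minimizing $(x_1-f_2,\cdot)$ on $K_2$. Since $\theta\in H(x_2)$, there are $\xi\in B_3$ and a minimizer $x_3$ of $(Q^\xi x_2-f_3^\xi,\cdot)$ on $K_3$ with $(x_3,b_1)=\theta$. By Lemma 2.1, $x$ is a solution.

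*No scalarization is always solvable.* Fix $\xi\in B_3$ and write $Q=Q^\xi$. Choose $v\in E$ with $(v,b_1)<0$ and $Qv\neq0$, and put $u=Qv/\|Qv\|$. Since $Q$ is symmetric, $(Qu,v)>0$. Take
$$K_1=\Big\{\sum_nt_n(8^{-n}b_3+b_{n+3}):t\in\Delta\Big\},\qquad f_1=-\sum_n64^{-n}b_{n+3},$$
$$K_2=\{su+z:\ |s|\leqslant1,\ z\perp b_1,b_2,b_3,\ \|z\|\leqslant1+s\},\qquad f_2=-u/2,$$
and $K_3=\operatorname{co}\{-v,v\}$, $f_3=0$.

Suppose that $x$ solves the scalar system, and put $\theta=(x_3,b_1)$. By Lemma 4.4, the parameter $t$ of $x_1$ is zero if $\theta\geqslant0$, and has norm at least $1/\sqrt2$ if $\theta<0$. The parameter $s$ of $x_2$ minimizes $s/2-(1+s)\|t\|$ on $[-1,1]$. Thus $s=-1$ if $\theta\geqslant0$, and $s=1$ if $\theta<0$. The third inequality gives $x_3=-sv$, so $\theta=-s(v,b_1)$ has the same strict sign as $s$. This is a contradiction in both cases. □

The second example uses a perturbed maximization argument of the kind found in Stegall [16].

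**THEOREM 6.2.** *For $m=1$ and $X_1=\ell_2$, there are a separable reflexive space $Y_1$, a pointed, closed and convex cone $C_1$ with nonempty interior, and an always solvable $A$ such that no $A^\xi$ is always solvable.*

*Proof.* Fix $1<p<2$. Let $\mathcal S_p$ be the real Schatten class on $\ell_2$, with dual $\mathcal S_q$. Write $x\otimes y$ for the rank-one operator with $\langle Q,x\otimes y\rangle=(Qx,y)$ for $Q\in\mathcal S_q$. Put
$$Y_1=\mathbb R\times\mathcal S_p,\qquad C_1=\{(s,P):s\geqslant\|P\|_p\},\qquad e_1=(1,0),$$
$$\langle Ax,y\rangle=\big(-(x,y),\ x\otimes y+y\otimes x\big).$$
The elements of $B$ are the pairs $\xi=(1,Q)$ with $\|Q\|_q\leqslant1$, and $A^\xi=-\mathrm{Id}+Q+Q^*$. As $Q$ is compact, $A^\xi$ is not essentially monotone. By [10], or by Theorem 5.1 with one criterion, it is not always solvable.

Fix $K$ and $f=(f^0,f^1)$, where $f^0\in\ell_2$ and $f^1\in L(\ell_2,\mathcal S_p)$. Define
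$$\Psi(x)=f^1x-x\otimes x,\qquad\Phi_Q(x)=\tfrac12\|x\|^2+(f^0,x)+\langle Q,\Psi(x)\rangle.$$
The gradient of $\Phi_Q$ is $f^\xi-A^\xi x$. By Lemma 2.1, it suffices to find $Q$ with $\|Q\|_q\leqslant1$ such that $\Phi_Q$ attains its maximum on $K$.

The function $\varphi(Q)=\sup_K\Phi_Q$ is convex and Lipschitz on $\mathcal S_q$. A continuous convex function on a Banach space with separable dual is Fréchet differentiable on a dense set [17]. Choose a point $Q$ of differentiability with $\|Q\|_q<1$, and a maximizing sequence $\{x^k\}\subset K$ for $\Phi_Q$. For every $Q'\in\mathcal S_q$,
$$\langle Q',\Psi(x^k)-\varphi'(Q)\rangle\leqslant\big[\varphi(Q+Q')-\varphi(Q)-\langle Q',\varphi'(Q)\rangle\big]+\big[\varphi(Q)-\Phi_Q(x^k)\big].$$
Take the supremum over $\|Q'\|_q=s$, divide by $s$, and let $k\to\infty$ and then $s\to0$. This shows that $\Psi(x^k)\to\varphi'(Q)$ in norm.

Along a subsequence, $x^k=x+w^k$ with $x\in K$, $w^k$ weakly null and $\|w^k\|\to r$. We have
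$$\Psi(x^k)-\Psi(x)=Vw^k-w^k\otimes w^k,\qquad Vw=f^1w-x\otimes w-w\otimes x,$$
where $V$ is bounded and linear. This sequence is weakly null in $\mathcal S_p$ and converges in norm, so it tends to zero in norm.

Suppose that $r>0$. After taking a subsequence and making small perturbations, we obtain mutually orthogonal vectors $z^k$ of norm $r$ with $\sum_k\|Vz^k-z^k\otimes z^k\|_p\leqslant1$. Then, for every $n$,
$$r^2n^{1/p}=\Big\|\sum_{k=1}^nz^k\otimes z^k\Big\|_p\leqslant\|V\|\,r\,n^{1/2}+1,$$
which is impossible since $p<2$. Hence $x^k\to x$ strongly, and $x$ maximizes $\Phi_Q$ on $K$. □

*Remark 6.1.* For $m\geqslant3$ we have not characterized the always solvable families exactly; Theorem 5.3 describes their norm interior and gives a necessary condition. We also do not know whether an example as in Theorem 6.1 exists, in infinite-dimensional spaces, with at most two criteria in each inequality.
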